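\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cI}{\mathcal I}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[The modulus of continuity for non-local switching systems]{Non-local switching systems with smooth state dependent costs and finite jump intensity: the sharp modulus of continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how regular a viscosity solution to the system
\[
\min\Bigl\{-\cH u_i-\psi_i,\ u_i-\max_{j\neq i}(u_j-c_{i,j})\Bigr\}=0,\quad u_i(\cdot,T)=g_i,\quad i\in\{1,\dots,d\},
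\]
has to be when $\cH$ is a degenerate parabolic integro-differential operator and the costs $c_{i,j}$ depend on the state and satisfy the no-loop condition. Lundstr\"om, Nystr\"om and Olofsson constructed continuous solutions. We show that continuity cannot be improved to H\"older continuity of any order. In an example with three modes, smooth profits, smooth positive costs and a Lipschitz jump coefficient, the increment of the solution at a fixed point over a distance $h$ is
\[
\exp\Bigl(-(\sqrt2+o(1))\sqrt{\log(1/h)\log\log(1/h)}\Bigr).
\]
We prove that this is the worst possible behaviour of a bounded solution, including the constant $\sqrt2$, when the L\'evy measure is finite, the costs are bounded in $C^4$ and of arbitrary sign, and the other data are bounded and Lipschitz. Under the same assumptions, if there are no jumps or only two modes, the optimal uniform modulus is $h^{2/3}$.
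\end{abstract}

\maketitle

\section{Introduction and statement of main results}
\noindent
This paper concerns the regularity of solutions to the problem
\begin{equation}\label{sys}
\begin{split}
&\min\Bigl\{-\cH u_i(x,t)-\psi_i(x,t),\ u_i(x,t)-\max_{j\neq i}\bigl(u_j(x,t)-c_{i,j}(x,t)\bigr)\Bigr\}=0,\\
&u_i(x,T)=g_i(x),\qquad i\in\{1,\dots,d\},
\end{split}
\end{equation}
in $\R^N\times[0,T]$, where $d\ge2$, $\cH=\cL+\cI$ and
\begin{align*}
\cL\phi&=\partial_t\phi+\tr\bigl(\sigma\sigma^*(x,t)D^2\phi\bigr)+\langle b(x,t),D\phi\rangle,\\
\cI\phi&=\int_{\R^l\setminus\{0\}}\bigl(\phi(x+\eta(x,t,z),t)-\phi(x,t)\bigr)\,\nu(dz).
\end{align*}
The matrix $\sigma$ may be degenerate. The measure $\nu$ will be finite, so the usual compensating term in $\cI$ has been included in $b$.

System \eqref{sys} describes a facility with $d$ modes of operation in a market whose state is the jump-diffusion generated by $\cH$. Mode $i$ earns profit at the rate $\psi_i$, a change from $i$ to $j$ costs $c_{i,j}$, and $u_i$ is the best expected result when starting in mode $i$. Lundstr\"om, Nystr\"om and Olofsson \cite{LNO14} proved a comparison principle, and constructed continuous solutions, for costs which depend on $(x,t)$ and may be negative. For constant costs and Lipschitz data the solution is Lipschitz continuous in $x$ \cite{BJK10}, and one might expect the same for smooth costs. We show that much less is true, and we determine the exact modulus.

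\subsection{Assumptions}
Fix $A\geq1$. We assume that $\eta$ is Borel measurable and that
\begin{equation}\label{A1}
\begin{split}
&\sigma,\ b,\ \psi_i,\ g_i\text{ and }\eta(\cdot,\cdot,z)\text{ are bounded by $A$ and $A$-Lipschitz in }(x,t),\\
&\nu(\R^l\setminus\{0\})\le A.
\end{split}
\end{equation}
The costs may have either sign. We assume that
\begin{equation}\label{A2}
c_{i,j}\in C^4(\R^N\times[0,T]),\quad\text{with derivatives of order $0,\dots,4$ bounded by $A$.}
\end{equation}
The structural conditions are those of \cite{LNO14}: $c_{i,i}=0$, and at every point
\begin{equation}\label{A3}
\begin{split}
&c_{i_1,i_2}+\dots+c_{i_{k-1},i_k}+c_{i_k,i_1}>0\quad\text{for distinct }i_1,\dots,i_k,\ k\ge2,\\
&g_i\ge g_j-c_{i,j}(\cdot,T)\quad\text{for all }i,j.
\end{split}
\end{equation}
The first line is the no-loop condition. As in \cite{LNO14}, the sums are not required to be bounded away from zero.

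\subsection{Statement of main results}
For small $h>0$ let
\[
\Phi(h)=\sqrt{2\log(1/h)\log\log(1/h)}.
\]
The function $\exp(-\Phi(h))$ tends to zero more slowly than any power of $h$. Our first result is the following example.

\begin{theorem}\label{T1}
Let $N=2$, $d=3$, $T=1$, $\cL=\partial_t+\partial^2_{x_1}$ and $g_i=0$. There are a compactly supported probability measure $\nu$ and time independent $\eta$, $\psi_i$, $c_{i,j}$, satisfying \eqref{A1}--\eqref{A3} for some $A$, with the following properties.
\begin{enumerate}
\item $\psi_i$ and $c_{i,j}$ have bounded derivatives of every order.
\item $c_{i,j}=c_{j,i}>0$ for $i\ne j$, and $c_{i,k}\le c_{i,j}+c_{j,k}$ for all $i,j,k$.
\item Problem \eqref{sys} has a unique continuous viscosity solution of polynomial growth. It is bounded and, for each $i$,
\[
u_i\bigl((0,0),0\bigr)-u_i\bigl((0,h),0\bigr)=\exp\bigl(-(1+o(1))\Phi(h)\bigr)\quad\text{as }h\downarrow0.
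\]
\end{enumerate}
In particular, $u_i(\cdot,0)$ is not H\"older continuous of any order at the origin.
\end{theorem}

We next show that the example is extremal, whatever the dimension and the number of modes.

\begin{theorem}\label{T2}
Assume \eqref{A1}--\eqref{A3}, and let $u$ be a continuous viscosity solution to \eqref{sys} with $|u_i|\le A$. For every $\ep>0$ there is $h_\ep>0$, depending only on $\ep,A,N,d,T$, such that
\[
|u_i(x,t)-u_i(y,s)|\le\exp\bigl(-(1-\ep)\Phi(h)\bigr)
\]
whenever $|x-y|+|t-s|^{1/2}\le h\le h_\ep$.
\end{theorem}

Finally, the example needs both the jumps and the third mode.

\begin{theorem}\label{T3}
In addition to the assumptions of Theorem \ref{T2}, assume that $\nu=0$ or that $d=2$. Then, with $C=C(A,N,d,T)$,
\[
|u_i(x,t)-u_i(y,s)|\le C\bigl(|x-y|+|t-s|^{1/2}\bigr)^{2/3}.
\]
There are such data, with $\nu=0$ and $d=N=2$, for which $u_1(\cdot,0)$ is not uniformly H\"older continuous of any order larger than $2/3$.
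\end{theorem}

\begin{remark}
The idea behind Theorem \ref{T1} is as follows. Let the profits of two modes differ by an oscillation of amplitude $a$ and wavelength $\rho$ in the Brownian variable $x_1$. It pays to follow the oscillation only if a switch costs less than about $a\rho^2$. If the cost is close to $x_2^2$, the value therefore has a spike in $x_2$ of width $\rho\sqrt a$. A Lipschitz jump map can fold this spike into a new oscillation in $x_1$, of wavelength $\rho\sqrt a$. Through the non-local term, this acts as a profit for another pair of modes. After $n$ steps the height is about $1/n!$, the probability of $n$ jumps, and the width is about $\prod_{j<n}(j!)^{-1/2}$.
\end{remark}

\begin{remark}
The L\'evy measure may be infinite in \cite{LNO14}, and the data may be unbounded. Theorem \ref{T1} limits what can be proved in that generality, but Theorems \ref{T2} and \ref{T3} do not cover it. Bounds on two derivatives of the costs give no uniform modulus at all, see Remark \ref{C2}. In our example the infimum of the costs is zero, and $\eta(\cdot,z)$ is smooth but only its first derivatives are bounded.
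\end{remark}

\subsection{Our contribution in relation to the current literature}
Lipschitz regularity for non-local systems with constant costs is due to Biswas, Jakobsen and Karlsen \cite{BJK10}. For variable costs, existence results can be found in \cite{DHP09,HM13} in the non-negative case and in \cite{LNO14,M16} in the signed case. Aleksanyan \cite{A16} studies optimal regularity for two modes and the Laplace operator, where ellipticity gives much smoother solutions than ours.

The closest work is \cite{LOO19}, which extends \cite{LNO14}. Corollary 3.3 of its arXiv version asserts local Lipschitz continuity in $x$ under hypotheses which our example satisfies. Theorem \ref{T1} shows that this assertion needs a further assumption. It is derived by translating the data in a continuous dependence estimate which has no term for the change in the switching costs. Such a term is not needed if the costs are independent of $x$, but it is needed in general. Theorems \ref{T2} and \ref{T3} provide the replacement under \eqref{A1}--\eqref{A3}. We know of no earlier example in which H\"older continuity fails for such data.

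Several of our tools have precedents. Barles and Jakobsen \cite{BJ07} proved that a constant switching cost $k$ changes the value by $O(k^{1/3})$, and the exponent $2/3$ corresponds to $k=h^2$. Approximation by strategies which act rarely is in the spirit of Krylov \cite{K99}. We use Glaeser's inequality \cite{G63} and the semiconvexity of the square root of a non-negative $C^4$ function. The latter is known from the sum of squares lemma of Fefferman and Phong \cite{FP78}, and we prove the form we need. The reduction of two modes to a double obstacle problem is classical, see \cite{HJ07}.

\subsection{Outline of the paper}
Section \ref{prel} fixes notation and recalls the stochastic representation for local systems. The example is constructed in Section \ref{ex}. In Section \ref{reg} we estimate how much an optimal strategy spends on cheap switches, and we deduce Theorems \ref{T2} and \ref{T3}.

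\section{Preliminaries}\label{prel}

\subsection{Notation}
The letter $C$ denotes constants which may change from line to line. For a bounded continuous $w=(w_p)$ we let
\[
\omega_w(r,t)=\max_p\sup_{|x-y|\le r}|w_p(x,t)-w_p(y,t)|.
\]
Then $\omega_w(Kr,t)\le(1+K)\omega_w(r,t)$ for $K\ge0$. Given $(x,t)$, we let $X=X^x$ solve
\[
dX_s=b(X_s,s)\,ds+\sqrt2\,\sigma(X_s,s)\,dW_s,\qquad X_t=x,
\]
and put $Z_s=(X_s,s)$. This is the diffusion associated with $\cL$; it has no jumps. We use the augmented Brownian filtration and write $\E_\theta$ for conditional expectation at a stopping time $\theta$. Recall that $\E\sup_s|X^x_s-X^y_s|^4\le C|x-y|^4$. We also note that, as $n\to\infty$,
\begin{equation}\label{asy}
\log(1/h)=\bigl(\tfrac14+o(1)\bigr)n^2\log n\quad\text{implies}\quad\Phi(h)=(1+o(1))\,n\log n.
\end{equation}

\subsection{Viscosity solutions}
Since $\nu$ is finite, the contribution of $\{|z|<\kappa\}$ to the non-local term in the definition of \cite{LNO14} vanishes as $\kappa\to0$. Hence a bounded continuous viscosity solution $u$ to \eqref{sys} is a viscosity solution to the local system with operator $\cL$ and bounded continuous profits $\psi_i+\cI u_i$.

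We consider local systems on a finite directed graph $(\cV,\cE)$, in which edges join distinct modes and every mode has an outgoing edge:
\begin{equation}\label{loc}
\min\Bigl\{-\cL v_p-f_p,\ v_p-\max_{q:(p,q)\in\cE}(v_q-c_{p,q})\Bigr\}=0,\quad v_p(\cdot,T)=g_p,\quad p\in\cV.
\end{equation}
In \eqref{loc} we always assume that the data are bounded and continuous, that the costs are \emph{non-negative} with a positive sum along every cycle, and that $g_p\ge g_q-c_{p,q}(\cdot,T)$.

A strategy consists of almost surely finitely many adapted switches along edges, made at stopping times $t\le\tau_1\le\tau_2\le\dots\le T$. Its \emph{gain} is the integral of $f_p(Z_s)$, with $p$ the current mode, minus the costs paid. The \emph{feedback strategy} waits in the current mode $p$ until $v_p(Z_s)$ equals its obstacle. If this happens before $T$, it switches to the first $q$ attaining the maximum, and then it repeats the rule. The next lemma is a standard verification result, compare \cite{DHP09}.

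\begin{lemma}\label{rep}
Problem \eqref{loc} has a unique bounded continuous viscosity solution. Let $\theta\le\theta'$ be stopping times. If a strategy on $[\theta,\theta']$ leads from mode $p$ to mode $p'$, both possibly random, then
\begin{equation}\label{dpp}
v_p(Z_\theta)\ge\E_\theta\bigl[\mathrm{gain}+v_{p'}(Z_{\theta'})\bigr].
\end{equation}
Equality holds for the part of the feedback strategy in $[\theta,\theta')$. In particular, $v$ is the value function and the feedback strategy is optimal.
\end{lemma}

\begin{proof}
For a complete graph there is a unique continuous solution of polynomial growth by \cite{HM13}. We use the following result from \cite[Section 8]{EK97}.
\begin{itemize}
\item[(R)] Let $w,f,\varphi$ be continuous and of polynomial growth, and suppose that $\min\{-\cL w-f,w-\varphi\}=0$ in the viscosity sense. Then $w(Z_s)+\int_t^sf(Z_{s'})\,ds'$ is a square integrable martingale minus a continuous non-decreasing process which grows only when $w(Z_s)=\varphi(Z_s)$.
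\end{itemize}
Apply (R) to the component of the current mode between switches, and use $v_p\ge v_q-c_{p,q}$ at the switches. This gives \eqref{dpp}, with equality for the feedback strategy. That strategy makes finitely many switches. Otherwise the edges used infinitely often would contain a cycle along which $v_p=v_q-c_{p,q}$ at $\lim Z_{\tau_n}$, and this cycle would have cost zero.

It follows that $|v_p|\le\sup|g|+T\sup|f|$, whatever the costs. A general graph is therefore covered by adding the missing edges with a large constant cost.
\end{proof}

\section{Failure of H\"older continuity: proof of Theorem \ref{T1}}\label{ex}
\noindent
In this section points of $\R^2$ are written $(x,y)$, and $\tau=1-t$ is used as the time variable. A \emph{line} is a set $\{y=\mathrm{const}\}$. The diffusion stays on the line where it starts.

\subsection{The data}
Fix smooth $\chi,\phi:\R\to[0,1]$ with the following properties. The function $\chi$ equals $1$ on $[-1,1]$ and is supported in $(-2,2)$. The function $\phi$ has period $1$, vanishes on $[0,\frac14]$ and equals $1$ on $[\frac12,\frac34]$. For $j,m\ge1$ put
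\[
\rho_0=1,\quad\rho_j=\frac{\rho_{j-1}}{\sqrt{(j-1)!}},\qquad Y_m=10(m-1),\quad w_m=\frac1{30m^2},\quad\ep_m=e^{-m}.
\]
For each $m$ we introduce an \emph{entrance} $\{|y-Y_m|\le1\}$ and a \emph{tower}. The tower consists of the $3(m^2+1)$ strips
\[
S_{j,i}=\bigl\{y=Y_m+3+5w_m(3j+i)+w_m\xi:\ |\xi|\le1\bigr\},\qquad0\le j\le m^2,\quad i\in\{1,2,3\}.
\]
We suppress the dependence of $S_{j,i}$ on $m$. We call $j$ the level and use $\xi$ as a coordinate. The doubled strips $\{|\xi|\le2\}$ are disjoint and lie in $\{Y_m+3<y<Y_m+5\}$. When discussing $S_{j,i}$ we denote the two modes other than $i$ by $p<q$.

\smallskip\noindent\emph{Costs and profits.}
Let $a(y)>0$ be a Schwartz function which equals $2\ep_m$ on $[Y_m+3,Y_m+5]$ for every $m$. We set $a_1=a_2=a_3=a$, except that in the double of $S_{j,i}$ we set
\[
a_p=a_q=\ep_m\bigl(2(1-\chi(\xi))+\chi(\xi)(\xi^2+\delta_m)\bigr).
\]
Here $\delta_m\in(0,1)$ is chosen below. Let $c_{k,k'}=a_k+a_{k'}$ for $k\neq k'$. Then (2) in Theorem \ref{T1} holds, and
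\begin{equation}\label{costs}
c_{p,q}=2\ep_m(\xi^2+\delta_m),\qquad c_{i,p}=c_{i,q}>2\ep_m\qquad\text{in }S_{j,i}.
\end{equation}
In $S_{0,i}$ let $\psi_p=\psi_q=\ep_m\chi(2\xi)$. All other profits are zero. Since $\ep_mw_m^{-k}$ is bounded in $m$ for each $k$, property (1) holds.

\smallskip\noindent\emph{Jumps.}
Let $\nu$ be Lebesgue measure on $[2,3]^2$. On this square let $\eta=(z_1,\zeta(x,y,z_2))$, and let $\eta=0$ for other $z$. Thus a jump makes $x$ uniformly distributed modulo $1$. The variable $z_2$ selects one of finitely many destinations $y+\zeta$, according to the following rules, where $n_j=\lceil1/(w_m\rho_{j-1})\rceil$.
\begin{itemize}
\item From $S_{j,i}$, $j\ge1$, the destination is either the line $\xi=\rho_{j-1}\phi(n_jx)$ of $S_{j-1,p}$ or the line $\xi=\rho_{j-1}\phi(n_jx+\frac12)$ of $S_{j-1,q}$, each with probability $\frac12$.
\item From $S_{0,i}$ the destination is the line $y=Y_m+3$.
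\item From the line $y=Y_m+h$, $|h|\le1$, the destination is $y=Y_{m+1}+h$ with probability $\frac12$. Otherwise it is the line $\xi=h$ of a uniformly chosen strip in tower $m$.
\end{itemize}
We extend these formulas for $\zeta$ to the doubled strips and entrances and multiply them by $\chi(\xi)$ and $\chi(y-Y_m)$, respectively. Elsewhere $\zeta=0$. In tower $m$ the formulas give $|\zeta|\le Cw_m$, and $w_m\rho_{j-1}n_j\le2$. Hence $\zeta$ and its first derivatives in $(x,y)$ are bounded, and \eqref{A1}--\eqref{A3} hold.

Finally we choose an integer $K_m$ so large, and then $\delta_m$ so small, that
\begin{equation}\label{delta}
3n_jK_m^{-1/2}+6\delta_mK_m\le\gamma_m:=\frac{8^{-m^2}}{4(m^2+m+1)!}\qquad\text{for }1\le j\le m^2.
\end{equation}

\subsection{The solution in a tower}
The vectors with all components equal to $0$, and to $1-t$, are barriers from below and from above in the sense of \cite{LNO14}. By \cite[Theorems 1.1 and 1.2]{LNO14} there is a unique continuous solution $u$ of polynomial growth, and $0\le u_k\le1$. By uniqueness it has period $1$ in $x$. Put $U_k=e^\tau u_k$, and let $\bar U_k(y,\tau)$ be its mean in $x$. Then $U$ solves the local system \eqref{loc} with zero terminal data, costs $e^\tau c_{k,k'}$ and profits
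\begin{equation}\label{F}
F_k(x,y,\tau)=e^\tau\psi_k(y)+\int_2^3\bar U_k\bigl(y+\zeta(x,y,z_2),\tau\bigr)\,dz_2.
\end{equation}
By Lemma \ref{rep}, on each line $U$ is the value of a switching problem for one-dimensional Brownian motion.

\begin{lemma}\label{tower}
Fix $m$. For $0\le j\le m^2$ there are non-negative functions $B_j(\tau)$, $B'_j(\tau)$ and $b_j(\xi,\tau)$, independent of $i$, such that in $S_{j,i}$
\[
\bar U_i=\ep_mB_j',\qquad\bar U_p=\bar U_q=\ep_m(B_j+b_j),\qquad\max_kU_k\le2\ep_m\tau^j/j!.
\]
Moreover, $b_j(\xi,\tau)\le b_j(0,\tau)$, and
\begin{equation}\label{spike}
b_j(\xi,\tau)=0\quad\text{if }\rho_j\le|\xi|\le1,\qquad b_j(0,\tau)\ge\frac{8^{-j}\tau^{j+1}}{(j+1)!}-2\gamma_m.
\end{equation}
\end{lemma}

\begin{proof}
On the line $y=Y_m+3$ we have $\psi=\zeta=0$. There $\sup_{k,x}U_k(\tau)\le\int_0^\tau\sup_{k,x}U_k$, so $U=0$. Hence in $S_{0,i}$ we have $F_i=0$ and $F_p=F_q=\ep_me^\tau\chi(2\xi)$. On every line, $U_k(\tau)\le\int_0^\tau\sup_{k,x}F_k$. As $e-1<2$, induction gives $U_k\le2\ep_m\tau^j/j!$ at level $j$.

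By \eqref{costs}, the feedback strategy in $S_{j,i}$ therefore never enters or leaves mode $i$. So $U_i$ is the expected gain without switching, and $(U_p,U_q)$ is the value of a problem with two modes. In particular the lemma holds for $j=0$, with $B_0=B_0'=0$ and $b_0=(e^\tau-1)\chi(2\xi)$.

Let $j\ge1$ and assume the lemma at level $j-1$. Put
\[
G(x,\tau)=\tfrac12b_{j-1}\bigl(\rho_{j-1}\phi(n_jx),\tau\bigr),\qquad\tilde G(x,\tau)=G\bigl(x+\tfrac1{2n_j},\tau\bigr),
\]
so that $0\le G,\tilde G\le1/(j-1)!$. With $B=\frac12(B_{j-1}+B'_{j-1})$, formula \eqref{F} gives
\[
F_q=\ep_m(B+G),\qquad F_p=\ep_m(B+\tilde G),\qquad F_i=\ep_m(B_{j-1}+G+\tilde G)\qquad\text{in }S_{j,i}.
\]
These functions do not depend on $\xi$, and the three strips of level $j$ differ only in the names of the modes. Let $P_k$ be the expected gain from staying in mode $k$. Let $\ep_mB_j'$ be the mean of $P_i$, and let $\ep_mB_j$ be the common mean of $P_p$ and $P_q$. Translation by $1/(2n_j)$ interchanges $F_p$ and $F_q$, so $\bar U_p=\bar U_q$. This defines $b_j$, and $b_j\ge0$ since $U_p\ge P_p$. As the cost is smallest at $\xi=0$, the function $b_j$ is largest there.

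The function $G-\tilde G$ has period $1/n_j$ and mean zero in $x$. Expanding it in a Fourier series and using Duhamel's formula, we find
\[
|P_q-P_p|\le\frac{\ep_m}{(j-1)!}\sum_{k\neq0}\frac1{(2\pi kn_j)^2}\le\frac{\ep_m\rho_{j-1}^2}{(j-1)!}=\ep_m\rho_j^2.
\]
If $|\xi|\ge\rho_j$, this is less than the cost of a switch. Then $(P_p,P_q)$ solves the two mode problem on that line, and $b_j=0$ by uniqueness.

Now let $\xi=0$. Start in mode $p$, with $x$ uniformly distributed on $[0,1]$, and divide the remaining time into $K_m$ equal steps. Let $Q=\{x:n_jx\in[0,\frac14]+\mathbb Z\}$. Use mode $q$ during a step if the Brownian motion is in $Q$ at the beginning of the step, and use mode $p$ otherwise.

At each time the position is uniform modulo $1$. It lies in $Q$ with probability $\frac14$, and $G-\tilde G=\frac12b_{j-1}(0,\cdot)$ on $Q$. The probability that $\one_Q$ differs from its value at the beginning of the step is at most $2n_j\sqrt{2/K_m}\le3n_jK_m^{-1/2}$. Also $|G-\tilde G|\le1$, and there are at most $K_m$ switches, each costing at most $6\ep_m\delta_m$. Comparing with staying in mode $p$ and using \eqref{delta}, we obtain
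\[
b_j(0,\tau)\ge\frac18\int_0^\tau b_{j-1}(0,\tau')\,d\tau'-\gamma_m.
\]
This gives the second part of \eqref{spike}.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}
In an entrance, the contribution of the tower to \eqref{F} is the same for all modes, by Lemma \ref{tower}. Let $\Delta(\tau)$ be the supremum of $|U_k-U_{k'}|$ over all entrances and all $k,k'$. Every $U_k$ lies between the expected integrals of $\min_kF_k$ and $\max_kF_k$. Hence $\Delta(\tau)\le\frac12\int_0^\tau\Delta$, and $\Delta=0$. Thus in the entrances $F_k$ depends neither on $k$ nor on $x$, and $U_k=\int_0^\tau F_k$.

Fix $h\in(0,1)$ and put $V_m(\tau)=\bar U_k(Y_m,\tau)-\bar U_k(Y_m+h,\tau)$. Then
\[
V_m(\tau)=\frac12\int_0^\tau(V_{m+1}+R_m),\qquad R_m(\tau)=\frac{2\ep_m}{3(m^2+1)}\sum_{j=0}^{m^2}\bigl(b_j(0,\tau)-b_j(h,\tau)\bigr),
\]
where $b_j$ refers to tower $m$. Every term in the last sum is non-negative. The $V_m$ are uniformly bounded, so iteration gives
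\[
V_1(1)=\sum_{m\ge1}2^{-m}\int_0^1\frac{(1-\tau)^{m-1}}{(m-1)!}R_m(\tau)\,d\tau.
\]
Choose $j$ with $\rho_j\le h<\rho_{j-1}$, and keep only level $j$ of the tower $m=\lceil\sqrt j\,\rceil$. By \eqref{spike} and the definition of $\gamma_m$,
\[
V_1(1)\ge\frac{2^{-m}\ep_m}{3(m^2+1)}\cdot\frac{8^{-j}}{(j+m+1)!}=\exp\bigl(-(1+o(1))\,j\log j\bigr).
\]
On the other hand, $\log(1/\rho_j)=\frac12\sum_{k<j}\log k!=(\frac14+o(1))j^2\log j$, and the same holds for $\log(1/\rho_{j-1})$. The increment in (3) equals $e^{-1}V_1(1)$, so \eqref{asy} gives the lower bound in (3). The upper bound follows from Theorem \ref{T2}, which is proved independently below.\hfill$\Box$

\begin{remark}
Theorem 1.3 of \cite{LNO14} also requires $D^2c_{i,j}$ to decay at infinity. This can be arranged in $\R^3$. Identify $(x,y)$ with the point $(x',y)$, $x'=(\cos2\pi x,\sin2\pi x)$, of a cylinder. Extend the coefficients of the operator off the cylinder with a cutoff in $|x'|$, and multiply the costs by $e^{1-|x'|^2}$. The costs are then Schwartz functions, the cylinder is invariant, and the argument above applies on it without change.
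\end{remark}

\section{Regularity: proof of Theorem \ref{T2} and Theorem \ref{T3}}\label{reg}
\noindent
We first study the local system \eqref{loc}. In Lemmas \ref{occ}--\ref{main} we assume that $\sigma$, $b$ and $g_p$ are as in \eqref{A1}, that $|f_p|\le A$, and that the non-negative costs $c_e$, $e\in\cE$, satisfy \eqref{A2}. Constants depend only on $A,N,T$ and $M=|\cV|$. We let $m(r,s)\geq0$ be Borel in $s$, with $m(Kr,s)\le2Km(r,s)$ for $K\ge1$, and such that for all $p,q\in\cV$
\begin{equation}\label{m}
|(f_p-f_q)(y,s)-(f_p-f_q)(x,s')|\le m(r,s)\quad\text{if }|x-y|\le r,\ 0\le s-s'\le r^2.
\end{equation}
Put
\[
\Omega(r,t)=r+\int_t^Tm(r,s)\,ds,\qquad\Gamma_e=\max\{\cL c_e,0\}.
\]
The functions $\Gamma_e$ are bounded and Lipschitz. Since $c_e\ge0$ has bounded second derivatives, we have Glaeser's inequality and its consequence
\begin{equation}\label{gl}
|Dc_e|\le C\sqrt{c_e},\qquad\bigl|\sqrt{c_e(x,t)}-\sqrt{c_e(y,s)}\bigr|\le C\bigl(|x-y|+|t-s|^{1/2}\bigr).
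\end{equation}
For a stopping time $\theta\le T$ and $r>0$ let
\[
\theta^r=\min\bigl\{T,\ \theta+r^2,\ \inf\{s\ge\theta:|X_s-X_\theta|\ge r\}\bigr\}.
\]
The first lemma says that a cost is rarely both small and rising in expectation.

\begin{lemma}\label{occ}
Let $0<r\le2\sqrt A$, $K\ge1$ and $e\in\cE$. Let $\theta_0,\theta_1,\dots$ be stopping times in $[t,T]$ with $\theta_{k+1}\ge\theta_k^r$. Then
\[
\E\,\#\{k:\theta_k<T\}\le\frac C{r^2},\qquad\E\sum_{k:\theta_k<T}\Gamma_e(Z_{\theta_k})\one_{\{c_e(Z_{\theta_k})\le Kr^2\}}\le\frac{C(K)}r.
\]
\end{lemma}

\begin{proof}
Write $c=c_e$. We first show that
\begin{equation}\label{occ1}
\E\int_t^T\Gamma_e(Z_s)\one_{\{c(Z_s)\le\lambda\}}\,ds\le C\sqrt\lambda\qquad\text{for }\lambda>0.
\end{equation}
Fix $(x,s)$ with $s<T$ and a column $\varsigma$ of $\sigma(x,s)$. Let $c',c''$ be the derivatives of $a\mapsto c(x+a\varsigma,s)$ at $0$. The cubic Taylor polynomial of this function becomes non-negative on $\R$ when $Ca^4$ is added. The resulting quartic equals $|\alpha+\beta a+\gamma a^2|^2$ for some complex $\alpha,\beta,\gamma$, with $|\alpha|^2=c$ and $|\gamma|\le C$. Thus $c'=2\operatorname{Re}\bar\alpha\beta$ and $c''=2|\beta|^2+4\operatorname{Re}\bar\alpha\gamma$. It follows that
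\[
c''\ge-C\sqrt c,\qquad(c')^2\le2cc''+Cc^{3/2}.
\]
Next we claim that $\partial_tc\ge-C\Theta\sqrt c$, where $\Theta=(T-s)^{-1/2}$. This is clear if $c=0$ or $c>T-s$. Otherwise it follows from $0\le c+a\,\partial_tc+Ca^2$ with $a=\sqrt{c(T-s)}\le T-s$. Summing over the columns of $\sigma$, and using \eqref{gl} for the drift, we get
\[
\cL c\ge-C\Theta\sqrt c,\qquad|\sigma^*Dc|^2\le2c\,\cL c+C\Theta c^{3/2}.
\]
Consequently
\[
\cL\sqrt{c+\lambda}=\frac{2(c+\lambda)\cL c-|\sigma^*Dc|^2}{4(c+\lambda)^{3/2}}\ge\frac{\lambda\Gamma_e}{2(c+\lambda)^{3/2}}-C\Theta.
\]
The function $\Theta$ is integrable, and the oscillation of $\sqrt{c+\lambda}$ is at most $\sqrt A$. Hence It\^o's formula gives \eqref{occ1}.

By Doob's inequality, $\theta^r\ge\min\{\theta+r^2/C,T\}$ with conditional probability at least $\frac12$. Hence $r^2\le C\E_\theta[\theta^r-\theta+r^2\one_{\{\theta^r=T\}}]$. At most one $k$ satisfies $\theta_k<T=\theta_k^r$. Therefore, for weights $a_k\in[0,C]$ known at time $\theta_k$,
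\[
r^2\,\E\sum_{k:\theta_k<T}a_k\le C\,\E\sum_ka_k(\theta_k^r-\theta_k)+Cr^2.
\]
The choice $a_k=1$ gives the first assertion. For the second, let $a_k$ be the summand in the statement. By \eqref{gl},
\[
a_k\le\Gamma_e(Z_s)\one_{\{c(Z_s)\le C(K)r^2\}}+Cr\qquad\text{for }s\in[\theta_k,\theta_k^r].
\]
Now apply \eqref{occ1}.
\end{proof}

Consider the feedback strategy started in mode $p$ at $(x,t)$. Let its $n$th switch take place at time $\tau_n$ along the edge $e_n$, at the price $\kappa_n=c_{e_n}(Z_{\tau_n})$. Let $\mu_s$ be its mode after the switches with $\tau_n<s$. We compare $\mu$ with a strategy which postpones switches and cancels cycles.

\begin{lemma}\label{lazy}
Let $\theta$ be a stopping time in $[t,T]$, $r>0$ and $e\in\cE$. There are a strategy on $[\theta,\theta^r]$, leading from $\mu_\theta$ to $\mu_{\theta^r}$ with at most $2M^2$ switches, and a random variable $S\ge0$ with the following properties. Let $L$ be the gain of $\mu$ on $[\theta,\theta^r)$ minus the gain of this strategy.
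\begin{itemize}
\item[(i)] $S$ is at least the total price of all but at most $M$ of the switches which $\mu$ makes along $e$ in $[\theta,\theta^r)$.
\item[(ii)] $\E_\theta L\ge0$ and $\E_\theta[L+S]\le Cr^2$.
\item[(iii)] If $\cE'$ is the set of edges used by $\mu$ in $[\theta,\theta^r)$, then
\[
\E_\theta[L+S]\le\E_\theta\Bigl[\int_\theta^{\theta^r}\bigl(m(r,s)+Cr\bigr)\,ds+Cr^2\sum_{e'\in\cE'}\Gamma_{e'}(Z_\theta)\Bigr].
\]
\end{itemize}
\end{lemma}

\begin{proof}
Rank the modes $q$ by the value of $f_q(Z_\theta)$, breaking ties in a fixed way. Before time $\theta^r$, the new strategy is in the highest mode $j_s$ that $\mu$ has visited since time $\theta$, counting $\mu_\theta$. It keeps a list $\ell_s$ of postponed switches, which form a walk from $j_s$ to $\mu_s$. The list consists of a frozen part followed by an active part, and both are initially empty. At each switch of $\mu$ in $[\theta,\theta^r)$ we do the following, in order.
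\begin{enumerate}
\item Append the edge to the active part. If the active part now ends with a cycle, erase that cycle.
\item If this is the first use of $e$ since time $\theta$ or since the last execution, whichever is later, freeze the whole list and start a new active part.
\item If $\mu$ has entered a new highest mode, \emph{execute} the list: make all the switches in it, and empty it.
\end{enumerate}
The list is also executed at time $\theta^r$.

This procedure is adapted. Both parts of the list are simple paths, so it has at most $2M$ edges, and there are at most $M$ executions. Let $S$ be the total cost of the erased cycles, each evaluated at the moment of erasure. From a freezing until the next execution, the active part starts at the endpoint of $e$. Every use of $e$ in that period therefore closes a cycle, which is erased at once. Since the costs are non-negative, (i) follows.

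Let $c_\ell$ be the sum of the costs of the edges in $\ell$. The process $c_{\ell_s}(Z_s)$ starts and ends at zero. It jumps up by the prices $\kappa_n$, and down by the costs of erased cycles and by the payments of the new strategy. If $\Pi$ is the sum of these payments, It\^o's formula between the jumps gives
\begin{equation}\label{book}
\E_\theta\Bigl[\Pi+S-\sum_{\theta\le\tau_n<\theta^r}\kappa_n\Bigr]=\E_\theta\int_\theta^{\theta^r}(\cL c_{\ell_s})(Z_s)\,ds.
\end{equation}
Here the stochastic integral has mean zero because its integrand is bounded and adapted. Hence
\[
\E_\theta[L+S]=\E_\theta\int_\theta^{\theta^r}\bigl(f_{\mu_s}-f_{j_s}+\cL c_{\ell_s}\bigr)(Z_s)\,ds.
\]
The integrand is bounded, and $\E_\theta L\ge0$ by Lemma \ref{rep}. This proves (ii). By the choice of $j_s$ we have $(f_{\mu_s}-f_{j_s})(Z_\theta)\le0$, so $(f_{\mu_s}-f_{j_s})(Z_s)\le m(r,s)$. Every edge $e'$ of $\ell_s$ lies in $\cE'$ and satisfies $\cL c_{e'}(Z_s)\le\Gamma_{e'}(Z_\theta)+Cr$. This proves (iii).
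\end{proof}

A simpler form of the same argument gives
\begin{equation}\label{time}
|v_p(x,t)-\E v_p(Z_s)|\le C(s-t)\qquad\text{for }t\le s\le T.
\end{equation}
Indeed, apply only rule (1) on $[t,s)$, and let $\ell$ be the final list. As in \eqref{book}, $\E c_\ell(Z_s)\le\E\sum_{\tau_n<s}\kappa_n+C(s-t)$. Since $v_{\mu_s}\le v_p+c_\ell$, equality in \eqref{dpp} gives $v_p(x,t)\le\E v_p(Z_s)+C(s-t)$. The other bound is \eqref{dpp} for the strategy without switches.

For $0<h\le1$, let $v^h$ be the solution to \eqref{loc} with costs $c_e+h^2$.

\begin{lemma}\label{cheap}
For all $r,\lambda>0$,
\begin{align}
0\le v_p(x,t)-v_p^h(x,t)&\le C\bigl(\Omega(r,t)+h^2r^{-2}\bigr),\label{ch1}\\
\E\sum_n\kappa_n\one_{\{\kappa_n\le\lambda\}}&\le C\bigl(\Omega(r,t)+\lambda r^{-2}\bigr).\label{ch2}
\end{align}
\end{lemma}

\begin{proof}
By Lemma \ref{rep} we have $v^h\le v$, and $|v|$, $|v^h|$ and $\E\sum\kappa_n$ are bounded by $C$. We may therefore assume that $r\le1$. Let $\theta_0=t$ and $\theta_{k+1}=\theta_k^r$. Let $J$ be the number of non-empty intervals $I_k=[\theta_k,\theta_{k+1})$, so that $\E J\le Cr^{-2}$. We claim that for each edge $e$
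\begin{equation}\label{claim}
\E\sum_k\Gamma_e(Z_{\theta_k})\one_{\{\mu\text{ uses $e$ in }I_k\}}\le\frac Cr.
\end{equation}
If $e$ is used in $I_k$ at a price at most $r^2$, then $c_e(Z_{\theta_k})\le Cr^2$ by \eqref{gl}. These intervals contribute at most $C/r$ by Lemma \ref{occ}. The others contribute at most
\[
Cr\,\E J+\E\sum_n\Gamma_e(Z_{\tau_n})\one_{\{e_n=e,\ \kappa_n>r^2\}}.
\]
To bound the last sum, fix $\rho=2^jr\le2\sqrt A$, $j\ge1$. Call a switch \emph{marked} if $e_n=e$ and $\rho^2/4<\kappa_n\le\rho^2$. Let $\vartheta_0$ be the time of the first marked switch, and $\vartheta_{k+1}$ the time of the first marked switch at or after $\vartheta_k^\rho$. These times are set equal to $T$ if there is no such switch.

Apply Lemma \ref{lazy} (i) and (ii) with radius $\rho$. The conditional expectation at $\vartheta_k$ of the number of marked switches in $[\vartheta_k,\vartheta_k^\rho)$ is at most $M+4\rho^{-2}\E_{\vartheta_k}S\le C$. Since $c_e(Z_{\vartheta_k})\le\rho^2$ when $\vartheta_k<T$, Lemma \ref{occ} gives
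\[
\E\sum_{n\text{ marked}}\Gamma_e(Z_{\tau_n})\le C\,\E\sum_{k:\vartheta_k<T}\bigl(\Gamma_e(Z_{\vartheta_k})+\rho\bigr)\le\frac C\rho.
\]
Summing over $j$ proves \eqref{claim}.

Now fix $e$ and apply Lemma \ref{lazy} on each $I_k$, obtaining $L_k$ and $S_k$. By (iii) and \eqref{claim},
\[
\E\sum_kL_k+\E\sum_kS_k\le C\Omega(r,t),
\]
and both terms on the left are non-negative. The strategies of Lemma \ref{lazy} join to one strategy on $[t,T]$. It has at most $2M^2J$ switches, and it falls short of the optimum by $\E\sum L_k$. Using it with the costs $c_e+h^2$ gives \eqref{ch1}. Finally, by (i),
\[
\sum_n\kappa_n\one_{\{e_n=e,\ \kappa_n\le\lambda\}}\le\sum_kS_k+M\lambda J.
\]
Taking expectations and summing over $e$ gives \eqref{ch2}.
\end{proof}

\begin{lemma}\label{main}
If $0<h\le r\le1$, then
\[
\omega_v(h,t)\le C\Bigl(\Omega(r,t)+\frac{h^2}{r^2}+\int_t^T\omega_f(h,s)\,ds\Bigr).
\]
\end{lemma}

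\begin{proof}
Put $B=\Omega(r,t)+h^2r^{-2}$. In this proof $\tau_n,e_n,\kappa_n$ refer to the feedback strategy for $v^h$, so that $\kappa_n\ge h^2$. Lemma \ref{cheap} applies to this problem too, with $A+1$ in place of $A$. Let $\Sigma=\sum_nh\sqrt{\kappa_n}$. If $8^jh^2\le\kappa_n<8^{j+1}h^2$, then $h\sqrt{\kappa_n}\le8^{-j/2}\kappa_n$. We use \eqref{ch2} with $\lambda=8^{j+1}h^2$ and radius $2^jr$, and obtain
\[
\E\Sigma\le C\sum_{j\ge0}8^{-j/2}\,2^jB\le CB.
\]
This holds for every initial mode and point, and every initial time in $[t,T]$. If the feedback strategy is restarted at $Z_{\tau_n}$ in the mode preceding the $n$th switch, it begins with that switch. So by the strong Markov property $\E_{\tau_n}\sum_{k\ge n}h\sqrt{\kappa_k}\le CB$. The usual energy inequality follows:
\[
\E\Sigma^2\le2\,\E\sum_nh\sqrt{\kappa_n}\sum_{k\ge n}h\sqrt{\kappa_k}\le CB^2.
\]
Let $|x-y|\le h$ and $R=1+h^{-1}\sup_s|X^x_s-X_s^y|$, so that $\E R^4\le C$. Use the times $\tau_n$ and edges $e_n$ as a strategy for the process started at $y$. By \eqref{gl} and Taylor's formula, the price of the $n$th switch increases by at most
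\[
C\bigl(Rh\sqrt{\kappa_n}+R^2h^2\bigr)\le CR^2h\sqrt{\kappa_n}.
\]
The profit rate changes by at most $2R\,\omega_f(h,s)$, and the terminal value by at most $ARh$. Hence
\[
v_p^h(x,t)-v_p^h(y,t)\le C\,\E[R^2\Sigma]+C\int_t^T\omega_f(h,s)\,ds+Ch.
\]
Here $\E[R^2\Sigma]\le CB$ by the Cauchy--Schwarz inequality. We conclude by interchanging $x$ and $y$ and using \eqref{ch1}.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}
We first remove the signs of the costs without losing smoothness. Let $\cV$ be the set of sequences $p=(i_0,\dots,i_n)$, $n\ge0$, of distinct elements of $\{1,\dots,d\}$. Put $c[p]=c_{i_0,i_1}+\dots+c_{i_{n-1},i_n}$ and
\[
v_p=u_{i_n}-c[p],\qquad f_p=\psi_{i_n}+\cI u_{i_n}+\cL c[p].
\]
For each $j\ne i_n$ we introduce one edge $(p,q)$.
\begin{itemize}
\item If $j$ does not occur in $p$, let $q=(i_0,\dots,i_n,j)$ and $\hat c_{p,q}=0$.
\item If $j=i_k$, let $q=(i_0,\dots,i_k)$, and let $\hat c_{p,q}$ be the cost of the cycle $i_k,\dots,i_n,i_k$. It is positive by \eqref{A3}.
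\end{itemize}
In both cases $v_q-\hat c_{p,q}=u_j-c_{i_n,j}-c[p]$. Every cycle in this graph contains an edge of the second kind. Hence $v$ solves a problem of the form \eqref{loc}, with costs $\hat c$. The preceding lemmas apply to it, with $A$ replaced by a constant depending on $A,N,d$. Note that $v_{(i)}=u_i$.

Write $\omega=\omega_u$. If $|x-y|\le r$ and $0\le s-s'\le r^2$, then the diffusion started at $(x,s')$ satisfies $\E|X_s-y|\le Cr$. Hence \eqref{time} gives
\begin{equation}\label{par}
|u_i(x,s')-u_i(y,s)|\le C\bigl(r+\omega(r,s)\bigr).
\end{equation}
The measure $\nu$ is finite, and $\eta$, $\psi_i$ and $\cL c[p]$ are Lipschitz. It follows that \eqref{m} holds with $m(r,s)=C(r+\omega(r,s))$, and that
\begin{equation}\label{omf}
\omega_f(h,s)\le C\bigl(h+\omega(h,s)\bigr).
\end{equation}
Lemma \ref{main} now yields
\begin{equation}\label{rec}
\omega(h,t)\le C_0\Bigl(r+\frac{h^2}{r^2}\Bigr)+C_0\int_t^T\omega(r,s)\,ds,\qquad0<h\le r\le1.
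\end{equation}

Given $n\ge1$, define $h_0\le\dots\le h_n$ by $h_n=1/n!$ and $h_j=h_{j+1}\sqrt{j!/n!}$. Then $h_{j+1}+h_j^2/h_{j+1}^2\le2j!/n!$. We apply \eqref{rec} successively with $(h,r)=(h_j,h_{j+1})$, and use $\omega\le2A$ at the last step. This gives
\[
\omega(h_0,t)\le\sum_{j=0}^{n-1}\frac{C_0^{j+1}T^j}{j!}\cdot\frac{2j!}{n!}+2A\frac{(C_0T)^n}{n!}\le\frac{C^n}{n!}.
\]
Denote this $h_0$ by $H_n$. Then
\[
\log(1/H_n)=\log n!+\frac12\sum_{k=1}^nk\log k=\bigl(\tfrac14+o(1)\bigr)n^2\log n.
\]
If $H_{n+1}<h\le H_n$, it follows from \eqref{asy} that
\[
\omega(h,t)\le C^n/n!=\exp\bigl(-(1+o(1))\Phi(h)\bigr),
\]
where the rate in $o(1)$ depends only on $A,N,d,T$. Together with \eqref{par} this proves the theorem.\hfill$\Box$

\subsection{Proof of Theorem \ref{T3}}
We keep the notation of the previous proof. We claim that \eqref{m} now holds with $m(r,s)=Cr$. This is clear if $\nu=0$.

If $d=2$, put $w=u_1-u_2$ and $F=\psi_1-\psi_2+\cI w$. Then $-c_{1,2}\le w\le c_{2,1}$. The component $u_1$ meets its obstacle where $w=-c_{1,2}$, and $u_2$ does so where $w=c_{2,1}$. Given $|x-y|\le h$, let $\theta$ be the first time at which $w=-c_{1,2}$ at $Z^x_s$, or $w=c_{2,1}$ at $Z_s^y$, or $s=T$. In each case $w(Z_\theta^x)-w(Z_\theta^y)\le C|X^x_\theta-X^y_\theta|$. By (R), applied to $u_1$ and $u_2$,
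\begin{align*}
w(x,t)&\le\E\Bigl[\int_t^\theta F(Z_s^x)\,ds+w(Z_\theta^x)\Bigr],\\
w(y,t)&\ge\E\Bigl[\int_t^\theta F(Z_s^y)\,ds+w(Z_\theta^y)\Bigr].
\end{align*}
Hence $\omega_w(h,t)\le Ch+C\int_t^T\omega_w(h,s)\,ds$, and $\omega_w(h,t)\le Ch$ by Gronwall's lemma. By \eqref{time}, $w$ is also H\"older continuous of order $\frac12$ in $t$. Each $f_p-f_q$ is a Lipschitz function plus $0$ or $\pm F$, so the claim follows.

In both cases, Lemma \ref{main} with $r=h^{2/3}$ and \eqref{omf} give
\[
\omega(h,t)\le Ch^{2/3}+C\int_t^T\omega(h,s)\,ds,\qquad0<h\le1.
\]
Gronwall's lemma, \eqref{par} and the boundedness of $u$ prove the estimate.

For sharpness, use coordinates $(x,y)\in\R^2$ and let $\cH=\partial_t+\partial_x^2$, $T=1$ and $g_i=0$. With $\chi$ as in Section \ref{ex}, put
\[
\psi_1=0,\qquad\psi_2=\sum_{n\ge1}n^{-1}\sin(2\pi nx)\,\chi(y-5n).
\]
Let $c_{1,2}=c_{2,1}$ be a positive function of $y$, bounded in $C^4$, which equals $(y-5n)^2+\delta_n$ for $|y-5n|\le1$. Here $\delta_n\in(0,1)$. The solution is given by Lemma \ref{rep}.

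In the $n$th strip, the expected gain from staying in mode $2$ is at most $n^{-3}$ in absolute value. Hence there is no switching on the line $y=5n+n^{-3/2}$, and $u_1=0$ there. On the line $y=5n$, choose the more profitable mode at the points of a fine time grid. The positive part of the sine has mean $1/\pi$. So if $\delta_n$ is small enough, the mean in $x$ of $u_1$ at $t=0$ is at least $1/(2\pi n)$. Thus $\omega_{u_1}(h,0)\ge h^{2/3}/(2\pi)$ for $h=n^{-3/2}$ and every $n$.\hfill$\Box$

\begin{remark}\label{C2}
One cannot replace $C^4$ by $C^2$ in Theorem \ref{T2}, even with another modulus. Take the operator of the last example, $\psi_i=g_i=0$ and $0<\rho<1$. Let $c_{1,2}=k+\varphi$ and $c_{2,1}=k-\varphi$, where $\varphi=(1-t)\rho^2\cos(x/\rho)$ and $k(y)>0$ equals $y^2+\delta$ for $|y|\le1$. These costs can be taken bounded in $C^2$, uniformly in $\rho$ and $\delta\in(0,1)$. The pair $(u_1,u_2-\varphi)$ solves the problem with costs $k$ and profits $0$ and $-(1-t+\rho^2)\cos(x/\rho)$. As above, $u_1=0$ on the line $y=\rho$, while on $y=0$ the mean of $u_1$ at $t=0$ exceeds $1/(4\pi)$ if $\delta$ is small.
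\end{remark}

\end{document}
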